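\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{example*}{Example 1 revisited}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{A Short Proof of the Li--Gastpar Formula for Cooperative Data Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cooperative data exchange, nodes that jointly hold a file of $K$ packets broadcast to one another until all of them have it.
Suppose that packets are indivisible symbols from a sufficiently large finite field, and that the smallest number of packets held by a node is $\M<K$.
Li and Gastpar showed that the optimal number of broadcasts is $K-\min\{\M,d^*\}$, where $d^*$ is the largest $d$ for which the nodes generate a $(d,K)$-Basis, a list of packet sets obeying a Hall-type inequality.
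We prove this formula by two dimension counts.
The first concerns the set of packets that a receiver ends up knowing.
The second concerns a systematic form of the code at each sender, and it directly yields sets of exactly $d+1$ packets.
The proof needs no matching theorem, determinant, cut-set bound or submodularity argument.
It assumes a field with at least $2^K$ elements; a short supplement extends the formula to every field with at least as many elements as there are nodes.
\end{abstract}

\begin{IEEEkeywords}
Cooperative data exchange, $(d,K)$-Basis, MDS codes, systematic form
\end{IEEEkeywords}

\section{Introduction}

A file of $K$ packets is scattered, with overlaps, among $N$ nodes.
A node may broadcast a combination of the packets it holds, and everyone else hears it without error.
How few broadcasts suffice to give the file to all nodes, and what form can these broadcasts take?
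These questions make up the \emph{Cooperative Data Exchange} (CDE) problem of El Rouayheb, Sprintson and Sadeghi~\cite{ess}.
Over large fields, the optimum is the value of an integer program with cut-set constraints, which can be solved through submodular minimization~\cite{cw,mil}.

Li and Gastpar~\cite{lg} gave a structural answer.\footnote{They pursue the approach further in~\cite{lg2}. All theorem numbers and comparisons here refer to~\cite{lg}.}
A $(d,K)$-Basis is a list of $K-d$ packet sets, any $s\ge1$ of which cover at least $s+d$ packets.
Let $d^*$ be the largest $d$ admitting such a list in which each set has $d+1$ packets, all held by a single node.
Let $\M<K$ be the smallest number of packets at a node.
Their main theorem says that, over a sufficiently large field, the optimum is
\begin{equation}\label{eq:main}
R^*=K-\min\{\M,d^*\}.
\end{equation}
Moreover, it is attained by a Maximum Distance Separable (MDS) code whose transmissions each combine exactly $K-R^*+1$ packets.

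\subsection{Main Contributions}

We give a self-contained proof of~\eqref{eq:main} and of the two theorems behind it, that is, of Theorems~1--3 of~\cite{lg}.
\begin{itemize}
\item[(1)] \emph{From a basis to a code, over fields of size at least $2^K$.}
We choose the transmissions greedily and look at the set $U$ of packets that a receiver finally knows.
Every basis set not contained in $U$ contributes one new dimension, and there are at least $K-|U|$ such sets.
This count replaces the three tools invoked in~\cite{lg}: Hall's theorem, Edmonds' determinant criterion, and the nonvanishing lemma for multivariate polynomials.
\item[(2)] \emph{From a code to a basis, over any field.}
A sender that decodes from $K-d$ independent transmissions holds $d$ packets that are complementary to the code.
Projecting along them produces sets of size $d+1$, and the basis inequality is then the dimension of a direct sum.
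No set is enlarged or trimmed, and no violating subfamily is analyzed.
\item[(3)] \emph{Supplements, over fields of size at least $N$.}
By standard arguments, which we include, formula~\eqref{eq:main} holds for all these fields, and nonlinear schemes with a fixed speaking order do no better.
\end{itemize}
The contribution is the proof; the statements are known.
We do not treat the algorithms of~\cite{lg} or their weighted and successive variants.

\subsection{Further Related Work}

Yan and Sprintson~\cite{ys} connected CDE with MDS codes of prescribed support in their study of weak security.
Dau, Song, Dong and Yuen~\cite[Lemmas 1--5]{dsdy} obtained such codes from matchings and determinants, which is the method of~\cite{lg}.
The GM-MDS theorem of Lovett~\cite{lov} and Yildiz and Hassibi~\cite{yh} provides them over all fields of size at least $2K-d-1$, by a considerably harder argument.

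For the converse, Li and Gastpar enlarge the supports of each subfamily of transmissions that violates the basis inequality, and then thin them by row operations.
The shortest other route that we know is through Dau, Song and Yuen~\cite{dsy}.
Their Appendix~A derives the inequality for the senders' full packet sets from the cut-set bound.
Their generalized Hall theorem~\cite[Theorem 2]{dsy} then shrinks these sets to size $d+1$, one element at a time, by comparing the union and intersection of two violating subfamilies.
Extensions of that theorem appear in~\cite{yh2,bgm}.
Our projection does the work of both steps.

Several ideas below are borrowed.
The greedy rule in Theorem~\ref{thm:1} is a one-hop form of the generic network code of Li, Yeung and Cai~\cite{lyc}, and reading a cut off the receiver's final knowledge also comes from the theory of those codes.
Here it is applied directly to the packet sets, with no network or flow.
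The repetition in Lemma~\ref{lem:repeat} is from~\cite{lg}.
Systematic form is classical, and the sets that it produces in Theorem~\ref{thm:2} have the same shape as the candidates in the search algorithm of~\cite{lg}.
We have not seen it used to prove the basis inequality.
Section~\ref{sec:field} uses the replacement method of Jaggi \emph{et al.}~\cite{jaggi}.

\subsection{Organization}

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:main} proves the formula.
These two sections contain the entire main argument.
Sections~\ref{sec:field} and~\ref{sec:nonlinear} treat smaller fields and nonlinear schemes, and Section~\ref{sec:conclusion} closes the paper.
The Appendix explains one point in the definition of a $(d,K)$-Basis.

\section{System Model and Definitions}\label{sec:model}

Write $[n]=\{1,\dots,n\}$.
Let $\F$ be a field with $q$ elements, and let $u_1,\dots,u_K$ be the unit vectors of $\F^K$.
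For $U\subseteq[K]$, let $\F^U$ be the span of $\{u_j:j\in U\}$.
For an indexed family of sets, a set in the subscript denotes a union, as in $V_S=\bigcup_{t\in S}V_t$.

The file is a vector $P=(P_1,\dots,P_K)\in\F^K$.
Node $i\in[N]$ holds the packets indexed by $X_i\subseteq[K]$.
We assume that $X_{[N]}=[K]$ and that $\M=\min_i|X_i|<K$, so that exchange is both possible and necessary.

A \emph{linear scheme} is a list of vectors $a_1,\dots,a_R$, each assigned to a sender $i$ with $a_t\in\F^{X_i}$.
The $t$th transmission is the inner product $a_t\cdot P$.
If $C$ is the span of the $a_t$, then a receiver holding the packets in $X$ recovers the file if and only if
\begin{equation}\label{eq:decode}
C+\F^X=\F^K.
\end{equation}
Indeed, under~\eqref{eq:decode} every packet is a combination of known symbols.
Otherwise some nonzero file is orthogonal to $C+\F^X$ and cannot be told from the zero file.
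Let $R^*$ be the least length of a linear scheme that lets every node recover the file.
Our assumptions give $1\le R^*\le K$.

\begin{example}
The running example of~\cite{lg} has $K=9$ and
\[
X_1=\{1,2,3,4,5,6\},\quad X_2=\{1,2,3,7,8,9\},\quad X_3=\{4,5,6,7,8,9\},\quad X_4=\{1,3,6,8\}.
\]
All nodes decode from $P_1+P_5$ and $P_2+P_6$ (sent by node~1), $P_3+P_7$ (node~2), and $P_4+P_8$ and $P_9$ (node~3).
As node~4 lacks five packets, $R^*=5$.
\end{example}

\begin{definition}[$(d,K)$-Basis]\label{def:basis}
Let $0\le d<K$.
A list $V_1,\dots,V_{K-d}$ of subsets of $[K]$, repetitions allowed, is a $(d,K)$-Basis if
\begin{equation}\label{eq:basis}
|V_S|\ge|S|+d\qquad\text{for every nonempty }S\subseteq[K-d].
\end{equation}
It is balanced if every $V_t$ has exactly $d+1$ elements.
\end{definition}

In~\cite{lg} the sets are written as binary vectors, which are also called linearly independent.
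The proofs there use only~\eqref{eq:basis}, and the Appendix shows that independence of the binary vectors cannot be part of the definition.

\begin{definition}
A set of nodes generates a $(d,K)$-Basis if each $V_t$ is contained in $X_i$ for some node $i$ of the set.
We write $d^*$ for the largest $d$ such that the $N$ nodes generate a balanced $(d,K)$-Basis.
\end{definition}

The $K$ singletons form a balanced $(0,K)$-Basis, so $d^*$ exists.

\begin{lemma}\label{lem:repeat}
Nodes that generate a $(d_1,K)$-Basis also generate a $(d_2,K)$-Basis, possibly unbalanced, whenever $0\le d_2\le d_1$.
\end{lemma}
\begin{proof}
Append $d_1-d_2$ copies of $V_1$.
Any $s\ge1$ entries of the new list have the same union as a nonempty collection of at least $s-(d_1-d_2)$ entries of the old one.
This union has at least $s+d_2$ elements.
\end{proof}

\section{Main Results}\label{sec:main}

We first turn a basis into a code.
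Any set of nodes that generates the basis can send the resulting transmissions.

\begin{theorem}\label{thm:1}
Let $q\ge2^K$, and let $V_1,\dots,V_R$ be a $(d,K)$-Basis, where $R=K-d$.
There are vectors $a_t\in\F^{V_t}$, $t\in[R]$, whose transmissions let every receiver with at least $d$ packets recover the file.
\end{theorem}

\begin{proof}
Choose $a_1,\dots,a_R$ in order.
Write $C_t$ for the span of the first $t$ of them, and take $a_t\in\F^{V_t}$ so that, for every $U\subseteq[K]$,
\begin{equation}\label{eq:rule}
a_t\notin C_{t-1}+\F^U\qquad\text{unless}\qquad \F^{V_t}\subseteq C_{t-1}+\F^U.
\end{equation}
Each $U$ forbids either nothing, as $U=[K]$ does, or a proper subspace of $\F^{V_t}$.
The forbidden fraction of $\F^{V_t}$ is thus at most $(2^K-1)/q<1$, and a choice exists.

Let $|X|\ge d$, and put
\[
W=C_R+\F^X,\qquad U=\{j:u_j\in W\}\supseteq X.
\]
If $V_t\not\subseteq U$, then $\F^{V_t}\not\subseteq W$, so by~\eqref{eq:rule} the $t$th inclusion in the chain
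\[
\F^U\subseteq C_1+\F^U\subseteq\dots\subseteq C_R+\F^U=W
\]
is strict.
By~\eqref{eq:basis} and $|U|\ge d$, at most $|U|-d$ indices $t$ have $V_t\subseteq U$.
Hence
\[
\dim W\ge|U|+R-(|U|-d)=K.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:mds}
For $|X|=d$, equation~\eqref{eq:decode} says that the $a_t$ remain independent when the coordinates in $X$ are deleted.
So the vectors of Theorem~\ref{thm:1} generate an MDS code, and each has more than $d$ nonzero entries.
If the basis is balanced, the support of $a_t$ is therefore exactly $V_t$.
\end{remark}

Next we turn a code into a basis.
The code need not be MDS, and only the nodes allowed to send are required to decode.

\begin{theorem}\label{thm:2}
Let $q$ be arbitrary and $0\le d<K$.
If the nodes of a set $I$ can send a linear scheme of length $K-d$ from which each of them recovers the file, then they generate a balanced $(d,K)$-Basis.
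\end{theorem}

\begin{proof}
Let $C$ be the span of the scheme.
By~\eqref{eq:decode}, the nodes of $I$ together hold every packet, so a redundant vector of the scheme can be replaced by a unit vector outside $C$.
We may thus assume $\dim C=K-d$.

For $i\in I$, equation~\eqref{eq:decode} lets us complete a basis of $C$ with unit vectors from $\F^{X_i}$:
\begin{equation}\label{eq:split}
\F^K=C\oplus\F^{D_i},\qquad D_i\subseteq X_i,\quad |D_i|=d.
\end{equation}
Let $\pi_i$ be the projection onto $C$ with kernel $\F^{D_i}$.
A vector sent by node $i$ lies in $\F^{X_i}$ and is fixed by $\pi_i$, so it is a combination of the vectors $\pi_i(u_j)$ with $j\in X_i\setminus D_i$.
As $i$ ranges over $I$, these vectors therefore span $C$.
Select a basis $c_1,\dots,c_{K-d}$ of $C$ among them.
For each $t$, fix a pair $(i,j)$ as above with $c_t=\pi_i(u_j)$, and put
\[
V_t=D_i\cup\{j\}\subseteq X_i.
\]
Then $|V_t|=d+1$, and $c_t\in\F^{V_t}$ because $c_t-u_j\in\F^{D_i}$.

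For nonempty $S$, the space $\F^{V_S}$ contains the $|S|$ independent vectors $c_t\in C$, $t\in S$.
It also contains some $\F^{D_i}$, which meets $C$ only in $0$.
Hence $|V_S|\ge|S|+d$.
\end{proof}

\begin{example*}
Here $d=4$, and~\eqref{eq:split} holds when $D_i\subseteq X_i$ consists of one index from each of the pairs $\{1,5\}$, $\{2,6\}$, $\{3,7\}$, $\{4,8\}$.
Take $D_1=\{1,2,3,4\}$, $D_2=\{1,2,3,8\}$ and $D_3=\{5,6,7,8\}$.
The five vectors of the scheme are then $\pi_1(u_5)$, $\pi_1(u_6)$, $\pi_2(u_7)$, $\pi_3(u_4)$ and $\pi_3(u_9)$.
They give the balanced $(4,9)$-Basis
\[
D_1\cup\{5\},\quad D_1\cup\{6\},\quad D_2\cup\{7\},\quad D_3\cup\{4\},\quad D_3\cup\{9\}.
\]
The supports of the five vectors violate~\eqref{eq:basis}.
Keeping the whole of $D_i$ in each set is what makes the inequality hold.
\end{example*}

The formula follows by combining the two directions.

\begin{theorem}\label{thm:3}
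If $q\ge2^K$, then
\[
R^*=K-\min\{\M,d^*\}.
\]
Moreover, with $d=K-R^*$, there is an optimal scheme that combines exactly $d+1$ packets in every transmission and lets every receiver with at least $d$ packets recover the file.
\end{theorem}

\begin{proof}
Put $m=\min\{\M,d^*\}$.
By Lemma~\ref{lem:repeat}, the nodes generate an $(m,K)$-Basis.
Each node has at least $m$ packets, so Theorem~\ref{thm:1} gives $R^*\le K-m$, that is, $d\ge m$.

Conversely, take an optimal scheme.
Equation~\eqref{eq:decode} at a node with $\M$ packets gives $d\le\M$.
Theorem~\ref{thm:2} gives a balanced $(d,K)$-Basis generated by the nodes, so $d\le d^*$.
Thus $d=m$.
Applying Theorem~\ref{thm:1} and Remark~\ref{rem:mds} to this balanced basis proves the last assertion.
\end{proof}

The same proof applies if unbalanced bases are admitted in the definition of $d^*$.

\section{Code Construction over Smaller Fields}\label{sec:field}

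Li and Gastpar require only that the field be sufficiently large, so Section~\ref{sec:main} proves their three theorems in full.
The bound $2^K$ can nevertheless be lowered afterwards, by the method of~\cite{jaggi}.

\begin{theorem}\label{thm:4}
Let $V_1,\dots,V_R$ be a $(d,K)$-Basis, and let $L\le q$ receivers be given, each with at least $d$ packets.
There are vectors $a_t\in\F^{V_t}$ whose transmissions let all $L$ receivers recover the file.
Consequently, formula~\eqref{eq:main} holds whenever $q\ge N$.
\end{theorem}

\begin{proof}
Let $D_\ell$ index $d$ packets of receiver $\ell$.
Over some large field, Theorem~\ref{thm:1} gives a matrix whose $t$th row is supported in $V_t$ and whose columns outside $D_\ell$ have nonzero determinant.
A nonzero term of this determinant picks distinct indices $j(\ell,t)\in V_t\setminus D_\ell$, $t\in[R]$.
Now return to $\F$, and put $b_{\ell t}=u_{j(\ell,t)}$.
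These $R$ vectors and the $u_j$, $j\in D_\ell$, form a basis $B_\ell$ of $\F^K$.

For $t=1,\dots,R$ in turn, choose $a_t\in\F^{V_t}$ outside the $L$ hyperplanes spanned by the sets $B_\ell\setminus\{b_{\ell t}\}$, and substitute $a_t$ for $b_{\ell t}$ in every $B_\ell$.
The $\ell$th hyperplane misses $b_{\ell t}\in\F^{V_t}$.
With $n=|V_t|$, the hyperplanes thus exclude at most $1+L(q^{n-1}-1)<q^n$ vectors of $\F^{V_t}$, and a choice exists.
Each $B_\ell$ remains a basis, so at the end~\eqref{eq:decode} holds for every receiver.

The proof of~\eqref{eq:main} used the field size only to serve the $N$ nodes from a basis.
Taking $L=N$ gives the last assertion.
\end{proof}

With only $q\ge N$, we claim neither the MDS property nor exact supports.
Both follow for a balanced basis when $q\ge\binom Kd$, by taking every $d$-subset of $[K]$ as a receiver.

\section{Nonlinear Schemes}\label{sec:nonlinear}

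In~\cite{lg}, earlier results are cited to restrict attention to linear schemes and to identify $R^*$ with the value of an integer program; see~\cite{cw,mil}.
Both facts follow quickly from the above.
In a \emph{general scheme}, the order of senders is fixed in advance.
Each transmission is one symbol of $\F$, computed in any way from the sender's packets and the earlier transmissions, and every node must recover every file without error.

\begin{theorem}\label{thm:5}
Let $q\ge N$.
Then $R^*$ is the least length of a general scheme.
It is also the minimum of $\sum_i r_i$ over nonnegative integers $r_1,\dots,r_N$ with
\begin{equation}\label{eq:cut}
\sum_{i\notin I}r_i\ge K-|X_I|\qquad\text{for every nonempty }I\subseteq[N].
\end{equation}
\end{theorem}

\begin{proof}
Suppose node $i$ sends $r_i$ symbols in a general scheme.
Fix the values of the packets in $X_I$, which leaves $q^{K-|X_I|}$ files.
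The symbols sent from outside $I$ determine, one after another, those sent from inside $I$.
They therefore determine the file, since any node of $I$ decodes.
This proves~\eqref{eq:cut}.

As an optimal linear scheme is a general scheme, it remains to show that~\eqref{eq:cut} forces $\sum_i r_i\ge R^*$.
Since $R^*\le K$, we may assume that $d=K-\sum_i r_i\ge0$.
Then~\eqref{eq:cut} reads $|X_I|\ge d+\sum_{i\in I}r_i$.
Hence $d\le\M$, and the list with $r_i$ copies of each $X_i$ is a $(d,K)$-Basis.
Theorem~\ref{thm:4} gives $R^*\le K-d$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Over a large field, the correspondence between $(d,K)$-Bases and data exchange schemes reduces to one dimension count in each direction.
A basis gives a code because few of its sets fit inside what a receiver has decoded.
A code gives a basis because each sender holds a complement of the code.
The second fact also explains the number $d+1$: a basis set consists of the $d$ packets of such a complement and one more.

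\appendix[Linear Independence of the Binary Vectors]

We show that~\eqref{eq:main} would be false if Definition~\ref{def:basis} required the incidence vectors of the $V_t$ to be linearly independent, over any field.

Arrange $K=9$ packets in a $3\times3$ array.
Let seven nodes hold the three rows, the three columns and the main diagonal, respectively.
A choice of $a$ rows and $b$ columns covers $3a+3b-ab$ packets, which exceeds $a+b$ by $4-(2-a)(2-b)$.
This excess is at least $3$ when $a+b\ge2$, and adding the diagonal lowers it by at most $1$.
The remaining nonempty subfamilies are single sets, which cover three packets, and the diagonal with one row or column, which covers five.
The seven sets thus form a balanced $(2,9)$-Basis, and Theorem~\ref{thm:1} gives $R^*\le7$ for $q\ge2^9$.

Since each node has three packets, the nodes generate no basis with $d\ge3$.
A $(2,9)$-Basis that they generate must consist of seven distinct triples, so it is the one above, up to order.
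But the incidence vectors of the three rows have the same sum as those of the three columns.
Requiring independence would therefore force $d^*\le1$, and the right side of~\eqref{eq:main} would be at least $8$.
The independence that does hold is that of the coefficient vectors $a_t$ in Theorem~\ref{thm:1}.

\end{document}
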